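\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator*{\st}{s.t.}

\begin{document}

\title{A Short Proof of the Optimality of the Lov\'asz Number Among Conic Bounds with the Product Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lov\'asz number bounds the Shannon capacity of a graph from above because the semidefinite cones are closed under a shifted Kronecker product. Bi and Tang showed that cones of copositive matrices with this product property, one of which contains a certain $2 \times 2$ matrix, can contain only positive semidefinite matrices. We prove their theorem in a few lines, by scaling both factors of a single product and reading off the leading term. We then show separately that any matrix with a negative entry can take the place of their $2 \times 2$ matrix.
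\end{abstract}

\section{Introduction}

The zero-error rate of a noisy channel is governed by the \emph{Shannon capacity} of its confusability graph \cite{Shannon1956}. For a graph $G$, write $\alpha(G)$ for the independence number, and write $i \sim_G j$ when the vertices $i$ and $j$ are equal or adjacent. In the $k$th \emph{strong power} $G^k$, the vertices are the $k$-tuples of vertices of $G$, and two distinct tuples are adjacent when they are related by $\sim_G$ in every coordinate. The capacity is
\[
\Theta(G)=\sup_k\sqrt[k]{\alpha(G^k)}.
\]
Lov\'asz \cite{Lovasz1979} proved that $\Theta(G)$ is at most the value $\vartheta(G)$ of a semidefinite program, and deduced that the pentagon has capacity $\sqrt5$.

Enlarging the semidefinite cone in this program gives sharper bounds on $\alpha(G)$ \cite{Schrijver1979,KP2002}, but these need not bound $\Theta(G)$. Bi and Tang \cite{BT2019} isolated a condition on the cones, the \emph{product property}, under which they do. Their main theorem says that, subject to a normalization, this condition allows no enlargement at all. An earlier result in the same spirit is due to Ac\'in, Duan, Roberson, Sainz and Winter \cite{ADRSW2017}: the only graph parameter between $\alpha$ and $\vartheta$ that is submultiplicative under the strong product is $\vartheta$. That result concerns optimal values, whereas the theorem of Bi and Tang concerns the cones themselves.

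The only proof of their theorem that we know of is the original one, which argues by contradiction through two successive products. The proof given here is direct and takes one product. It keeps two ingredients of \cite{BT2019}, namely scaling within the cones and writing a vector as a difference of nonnegative vectors. The new step is to scale both factors at once, after which the all-ones matrices in the product disappear in the limit. Section~\ref{sec:conic} recalls the conic program, and Section~\ref{sec:product} the product property. Section~\ref{sec:optimal} contains the proof, which uses nothing beyond the definitions, followed by an extension that removes the normalization.

\section{Conic Bounds on the Independence Number}\label{sec:conic}

This section fixes the family of bounds under study. All matrices are real, and our notation agrees with \cite{BT2019}:
\begin{itemize}
\item $\RR_+^n$ denotes the nonnegative orthant, and $J_n$ the all-ones matrix of order $n$.
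\item $\mathcal S_n$ denotes the symmetric matrices of order $n$.
\item $\mathcal P_n$ and $\mathcal N_n$ denote the positive semidefinite and the entrywise nonnegative members of $\mathcal S_n$.
\item $\mathcal C_n$ denotes the \emph{copositive} members of $\mathcal S_n$, those $Q$ with $z^TQz \geq 0$ for all $z \in \RR_+^n$.
\end{itemize}
The set $\mathcal C_n$ is closed, since it is defined by non-strict linear inequalities on $Q$. By a \emph{cone} we mean any set that is preserved by multiplication by positive scalars. It need not be convex or closed.

Given cones $\mathcal A_n \subseteq \mathcal C_n$ and a graph $G$ on $n$ vertices, let $f(G)$ be the value of
\begin{equation}\label{eq:conic}
\begin{split}
\inf \quad & \lambda \\
\st \quad & Y-J_n \in \mathcal A_n, \\
& Y_{ii}=\lambda \quad \text{for all } i, \\
& Y_{ij}=0 \quad \text{whenever } i \not\sim_G j,
\end{split}
\end{equation}
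with $f(G)=+\infty$ if there is no feasible point. The choice $\mathcal A_n=\mathcal P_n$ gives $\vartheta(G)$ \cite{Lovasz1979}, the choice $\mathcal P_n+\mathcal N_n$ gives Schrijver's $\vartheta'(G)$ \cite{Schrijver1979}, and the choice $\mathcal C_n$ gives $\alpha(G)$ \cite{KP2002,BT2019}.

\section{The Product Property and the Shannon Capacity}\label{sec:product}

To pass from $\alpha(G)$ to $\Theta(G)$, one wants Kronecker products of feasible matrices $Y$ in \eqref{eq:conic} to be feasible for the strong product of the graphs. The constraints on the entries are preserved automatically, and the following condition takes care of the conic constraint.

\begin{definition}[\cite{BT2019}]
For $Q \in \mathcal S_m$ and $R \in \mathcal S_n$, put
\[
Q \odot R=(Q+J_m) \otimes (R+J_n)-J_{mn}.
\]
The cones $\mathcal A_n$ have the \emph{product property} if $Q \odot R \in \mathcal A_{mn}$ whenever $Q \in \mathcal A_m$ and $R \in \mathcal A_n$.
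\end{definition}

With this property, $\alpha(G^k) \leq f(G^k) \leq f(G)^k$, and hence $\Theta(G) \leq f(G)$ \cite[Theorem~3]{BT2019}. Because $J_m \otimes J_n=J_{mn}$, the product expands as
\begin{equation}\label{eq:expand}
Q \odot R=Q \otimes R+Q \otimes J_n+J_m \otimes R.
\end{equation}
In particular, the cones $\mathcal P_n$ have the product property.

\section{Maximality of the Semidefinite Cones}\label{sec:optimal}

The normalization in \cite{BT2019} asks that $\lambda=2$ be feasible in \eqref{eq:conic} for the graph with two vertices and no edge. Equivalently, $\mathcal A_2$ contains
\[
\Lambda=\begin{pmatrix}
1 & -1 \\
-1 & 1
\end{pmatrix}.
\]

\begin{theorem}[{Bi and Tang \cite[Theorem~4]{BT2019}}]\label{thm:optimal}
Let $\mathcal A_n \subseteq \mathcal C_n$, $n \geq 1$, be cones with the product property. If $\Lambda \in \mathcal A_2$, then $\mathcal A_n \subseteq \mathcal P_n$ for every $n$.
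\end{theorem}
\begin{proof}
Let $A \in \mathcal A_n$. For every $t>0$, the matrix $(t\Lambda) \odot (tA)$ lies in $\mathcal A_{2n}$, so by \eqref{eq:expand}
\[
t^{-2}\bigl[(t\Lambda) \odot (tA)\bigr]=\Lambda \otimes A+t^{-1}(\Lambda \otimes J_n+J_2 \otimes A)
\]
is copositive. Letting $t \to \infty$ shows that $\Lambda \otimes A$ is copositive. Any $v \in \RR^n$ can be written as $x-y$ with $x,y \in \RR_+^n$, and then
\[
v^TAv=\begin{pmatrix} x \\ y \end{pmatrix}^T
\begin{pmatrix} A & -A \\ -A & A \end{pmatrix}
\begin{pmatrix} x \\ y \end{pmatrix}
=\begin{pmatrix} x \\ y \end{pmatrix}^T(\Lambda \otimes A)\begin{pmatrix} x \\ y \end{pmatrix} \geq 0. \qedhere
\]
\end{proof}

For comparison, the proof in \cite{BT2019} scales one factor at a time. In its final product $(k\Lambda) \odot B$, the unwanted term $k\Lambda \otimes J$ grows as fast as the useful term $k\Lambda \otimes B$, and it is cancelled by using a vector whose entries sum to zero. A preliminary product is needed to produce such a vector together with the matrix $B$. When both factors are scaled, the unwanted terms have lower order for every test vector. The preliminary product, the zero-sum condition and the two choices of a large parameter then all become unnecessary.

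The same limit shows that the normalization can be relaxed. The remaining step is an instance of the familiar tensor power trick. Theorem~\ref{thm:optimal} does not depend on what follows.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal A_n \subseteq \mathcal C_n$, $n \geq 1$, be cones with the product property. Then either $\mathcal A_n \subseteq \mathcal N_n$ for every $n$, or $\mathcal A_n \subseteq \mathcal P_n$ for every $n$.
\end{theorem}
\begin{proof}
Suppose that some $Q \in \mathcal A_m$ has an entry $Q_{ij}<0$, and let $A \in \mathcal A_n$. For $t>0$, applying the product property $k$ times shows that
\[
(tQ+J_m)^{\otimes k} \otimes (tA+J_n)-J_{m^kn}
\]
is copositive. Dividing by $t^{k+1}$ and letting $t \to \infty$, we find that $Q^{\otimes k} \otimes A$ is copositive.

Copositivity gives $Q_{ii},Q_{jj} \geq 0$, so $i \neq j$. With $e_i$ denoting the $i$th unit vector, put $p=e_i+e_j$, $q=e_i-e_j$ and
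\[
a=p^TQp=Q_{ii}+Q_{jj}+2Q_{ij}, \quad
b=p^TQq=Q_{ii}-Q_{jj}, \quad
c=q^TQq=Q_{ii}+Q_{jj}-2Q_{ij}.
\]
Then $0 \leq a<c$ and $|b|<c$. Given $v \in \RR^n$, let $u$ be its entrywise absolute value. The vector $z=p^{\otimes k} \otimes u+q^{\otimes k} \otimes v$ is nonnegative, because its first summand is the entrywise absolute value of its second. Hence
\[
0 \leq z^T(Q^{\otimes k} \otimes A)z=a^k\,u^TAu+2b^k\,u^TAv+c^k\,v^TAv.
\]
Dividing by $c^k$ and letting $k \to \infty$ gives $v^TAv \geq 0$.
\end{proof}

A dichotomy of a similar form, for linear maps all of whose tensor powers are decomposable, was proved by M\"uller-Hermes \cite{MH2018}.

Theorem~\ref{thm:dichotomy} implies that copositive cones with the product property give $f(G) \geq \vartheta(G)$ for every graph $G$, with no normalization. Indeed, let $(\lambda,Y)$ be feasible in \eqref{eq:conic}. If $G$ is complete, then $\lambda \geq 1=\vartheta(G)$, because the diagonal of $Y-J_n$ is nonnegative. Otherwise $Y-J_n$ has an entry equal to $-1$. The second alternative of the theorem then holds, so $Y-J_n \in \mathcal P_n$ and $\lambda \geq \vartheta(G)$.

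Finally, the proof of Theorem~\ref{thm:optimal} yields a small explicit failure of the product property for Schrijver's cones $\mathcal P_n+\mathcal N_n$. For $A=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr) \in \mathcal N_2$ and $z=(1,0,0,1)^T$, we have $z^T[(2\Lambda) \odot (2A)]z=-4$. Bi and Tang asked whether $\vartheta'$ is nevertheless an upper bound on the capacity. Sason \cite{Sason2025} has since shown that it is not, by exhibiting a graph $G$ on $32$ vertices with $\vartheta'(G)=4<\sqrt{20} \leq \Theta(G)$.

\end{document}
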